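# Mass Coverage in Flow Matching: The Exact Constant, the Critical Rényi Order, and Bounds without Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching models are trained with a squared loss on a vector field, but scientific inference needs guarantees for the resulting density. Dax et al. showed that a loss of $\varepsilon^2$ gives a forward KL divergence of at most $C\varepsilon$ if the true and learned fields have first derivatives bounded by $L$ and second derivatives bounded by $L'$. Their constant is exponential in $L$, and the power of $\varepsilon$ is now known to be optimal. We show that under the same assumptions the worst-case divergence equals $(\kappa_dL'+o(1))\varepsilon$, where $\sqrt{5/6}\le\kappa_d\le1$ depends only on the dimension. For a Gaussian base, the worst-case Rényi divergence of order $\alpha$ equals $(\alpha\kappa_dL'+o(1))\varepsilon$ for $1\le\alpha\le1/(1-e^{-4L})$ and is infinite for every larger order. Finally, for the optimal transport path with any bounded target and a bounded denoiser, we prove a non-asymptotic KL bound of order $\varepsilon$. It is polynomial in all parameters and assumes no bound on the Jacobian.

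## 1 Introduction

An approximate posterior is useful to a scientist only if it does not discard parameter values that the data support. Such an estimate is called mass-covering. If it also serves as a proposal for importance sampling, more is needed, since the weights must have controlled moments. The forward KL divergence quantifies the first requirement, and Rényi divergences of order above one quantify the second.

Flow matching [2] minimizes neither. It fits a vector field $v$ to a field $u$ that transports a base distribution to the target. When Dax et al. [1] adapted the method to simulation-based inference, they proved that a mean squared error $\varepsilon^2<1$ implies
$$\mathrm{D_{KL}}(p_1\|q_1)\le C\varepsilon,$$
provided both fields have bounded first and second derivatives. Here $p_1$ is the target and $q_1$ is the model. Su et al. [3] obtained a bound of the same order. Recently, Huang, Li and Huang [4] showed that the exponent cannot be raised, and found the optimal exponent for fields with Hölder continuous divergence.

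The exponent does not tell us how small the loss must be. The constants in [1, 3] are exponential in the Lipschitz constant $L$ of the fields, and $L$ is large for multimodal targets. Moreover, a KL bound does not control higher moments of importance weights. We address both issues (Tab. 1).

**Table 1:** Density guarantees for deterministic flows in terms of the flow matching loss.

| | [1], [3] | [4] | **Theorem 1** | **Theorem 2** |
|---|---|---|---|---|
| Divergence | KL | KL, both directions | KL and Rényi | KL and Rényi |
| Jacobian bound assumed | Yes | Yes | Yes | No |
| Shown to be optimal | – | Exponent | Exponent, constant, range of orders | – |

This paper makes three contributions.

- We determine the optimal asymptotic constant in the theorem of [1], under the hypotheses of that theorem. It lies between $0.91L'$ and $L'$ in every dimension, and it depends neither on $L$ nor on the base distribution.
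- For a Gaussian base, we strengthen the conclusion to Rényi divergences and find the exact range of orders for which this is possible, including the endpoint.
- For the path used in [1] and any bounded target, we replace the Lipschitz assumption by a bound on the network output. The resulting KL bound has polynomial constants.

## 2 Preliminaries

**Flows.** We fix the observation and omit it from the notation. Let $u,v:[0,1]\times\mathbb R^d\to\mathbb R^d$ have flows $\phi_t,\psi_t$. Given a base density $p_0=q_0$, set $p_t=(\phi_t)_*p_0$ and $q_t=(\psi_t)_*p_0$. Then
$$\ln p_t(\phi_t(z))=\ln p_0(z)-\int_0^t\operatorname{div}u_\tau(\phi_\tau(z))\,d\tau,\tag{1}$$
and likewise for $q_t$. Up to an additive constant, the flow matching loss is
$$\operatorname{MSE}_p(u,v)=\int_0^1\mathbb E_{p_t}|u_t-v_t|^2\,dt .$$
We write $|\cdot|$ for the Frobenius norm. The fields, and those $\theta$-derivatives of them that occur in a hypothesis, are taken to be continuous in $(t,\theta)$.

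**Regularity.** The theorem of [1] uses the following two assumptions.

*Assumption 1.* $|\nabla u_t|,|\nabla v_t|\le L$ and $|\nabla^2u_t|,|\nabla^2v_t|\le L'$.

*Assumption 2.* $p_0$ is positive and $C^1$, has a finite second moment, and satisfies $|\nabla\ln p_0(\theta)|\le C_1(1+|\theta|)$.

**Optimal transport path.** Let $\sigma=\sigma_{\min}\in(0,1)$ and $\sigma_t=1-(1-\sigma)t$. Let $\theta_*$ be a sample of the target and $\xi$ an independent standard Gaussian vector. The path of [2] is the law $p_t$ of $\theta_t=t\theta_*+\sigma_t\xi$, so $p_1$ is the target smoothed at scale $\sigma$. The true and learned fields can be written as
$$u_t(\theta)=\frac{\mu_t(\theta)-(1-\sigma)\theta}{\sigma_t},\qquad v_t(\theta)=\frac{\hat\mu_t(\theta)-(1-\sigma)\theta}{\sigma_t},\tag{2}$$
where $\mu_t(\theta)=\mathbb E[\theta_*\mid\theta_t=\theta]$. We call $\hat\mu$ the denoiser.

**Rényi divergences.** For $\alpha>1$ let
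$$D_\alpha(p\|q)=\frac1{\alpha-1}\ln\mathbb E_q\big[(p/q)^\alpha\big],$$
and let $D_1=\mathrm{D_{KL}}$. This quantity is nondecreasing in $\alpha$. The asymptotic sample efficiency of importance sampling with proposal $q$ is $e^{-D_2(p\|q)}$.

### Related work

For stochastic samplers, the regression loss bounds the KL divergence directly [5, 6]. For deterministic samplers, it bounds the Wasserstein distance up to a Grönwall factor [7].

The closest work is [4, Theorem 5.3]. It treats a Gaussian base and fields with bounded values at zero, bounded Jacobians and $\gamma$-Hölder divergences. Both KL divergences are then $O(\varepsilon^{2\gamma/(1+\gamma)})$, and an oscillating field shows that this exponent is sharp. The exponents below are therefore not new, and our lower bound on the constant refines that type of example. Our Theorem 2 concerns a different class of fields and only the forward direction, so it does not contain their result.

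In total variation, bounds without Grönwall factors are known. Huang, Huang and Lin [8] obtain order $\varepsilon^{1/2}$ for compactly supported targets by combining characteristics with Gagliardo–Nirenberg interpolation. Y. Huang et al. [9] bound the total variation by the $L^1$ norm of $\operatorname{div}(p_t(u_t-v_t))$ and note that this does not control the KL divergence. We start from the same forcing term and also use interpolation.

We further use the classical comparison of the KL divergence with the Hellinger distance plus a tail term (see [10]), and two estimates on trajectories from [1].

## 3 Mass coverage from the flow matching loss

### 3.1 The exact worst case

Fix $d$, $p_0$ and $L,L'>0$. The best guarantee available under Assumption 1 is
$$\mathcal W_\alpha(\varepsilon)=\sup\big\{D_\alpha(p_1\|q_1):\ u,v\text{ satisfy Assumption 1},\ \operatorname{MSE}_p(u,v)\le\varepsilon^2\big\}.$$
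Let $\kappa_d$ be the smallest constant such that
$$\langle(\operatorname{div}W)^2\rangle\le\kappa_d\,\langle|W|^2\rangle^{1/2}\sup|\nabla^2W|\tag{3}$$
for all $C^2$ fields $W:\mathbb R^d\to\mathbb R^d$ that are periodic under a lattice $\ell\mathbb Z^d$. Here $\langle\cdot\rangle$ is the average over a period cell. By scaling, $\kappa_d$ does not depend on $\ell$.

**Theorem 1.**

*(a) If $p_0$ satisfies Assumption 2, then*
$$\lim_{\varepsilon\to0}\mathcal W_1(\varepsilon)/\varepsilon=\kappa_dL'.$$

*(b) Let $p_0=\mathcal N(0,I_d)$ and $\alpha_*=1/(1-e^{-4L})$. For $1\le\alpha\le\alpha_*$,*
$$\lim_{\varepsilon\to0}\mathcal W_\alpha(\varepsilon)/\varepsilon=\alpha\kappa_dL'.$$
*For $\alpha>\alpha_*$, we have $\mathcal W_\alpha(\varepsilon)=\infty$ for every $\varepsilon>0$.*

*(c) $\sqrt{5/6}=\kappa_1\le\kappa_2\le\dots\le1$, and $\kappa_d\to1$ as $d\to\infty$.*

Appendix A proves (c). The lower bounds are in Appendix B and the upper bounds in Appendix D.

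In particular, the hypotheses of [1] imply
$$\mathrm{D_{KL}}(p_1\|q_1)\le(L'+o(1))\operatorname{MSE}_p(u,v)^{1/2},$$
and no smaller coefficient is valid in all dimensions. For a Gaussian base, a small loss guarantees importance weights of finite variance in this class exactly when $L\le\frac14\ln2$.

### 3.2 Removing the Lipschitz constant

The convergence in Theorem 1 cannot be uniform in $L$, because a fast-growing field can empty the tails of $q_1$ at almost no cost in the loss (Lemma 4). This obstruction concerns the growth of $v$. For a prior with bounded support, it can be excluded by bounding the output of the denoiser, and no bound on $\nabla v$ is then needed. We give a simplified statement here. Theorem 3 in Appendix E has explicit constants and also covers Hölder continuous divergences.

**Theorem 2.** *Consider the optimal transport path for any target supported in $\{|\theta|\le R\}$, where $R\ge1$. Let $\hat\mu_t$ be $C^1$ with $|\hat\mu_t|\le R$, and let $\operatorname{div}\hat\mu_t$ be $H_0$-Lipschitz. Then $\operatorname{div}(u_t-v_t)$ has Lipschitz constant $H\le H_0/\sigma+2R^3/\sigma^5$. If $\operatorname{MSE}_p(u,v)\le\varepsilon^2<1$, then*
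$$\mathrm{D_{KL}}(p_1\|q_1)\le20H\varepsilon+\operatorname{poly}\big(d,R,\sigma^{-1},H_0,\ln\varepsilon^{-1}\big)\,\varepsilon^2 .$$
*Moreover, $D_\alpha(p_1\|q_1)\le20\alpha H\varepsilon+O(\varepsilon^{3/2})$ for every $\alpha>1$.*

For comparison, the uniform target on $\{\pm R\}$ has $u_1'(0)=R^2/\sigma^3-(1-\sigma)/\sigma$. The constant of [1] is then exponentially large in $R^2/\sigma^3$.

### 3.3 Discussion

The proof in [1] bounds the difference between the scores of $p_t$ and $q_t$. This requires the Jacobians of the flows, which are the source of the factor $e^L$. We follow the ratio $p_t/q_t$ along the learned trajectories instead. Its logarithmic derivative is
$$-\operatorname{div}(u_t-v_t)-(u_t-v_t)\cdot\nabla\ln p_t ,$$
which contains no derivative of $q_t$.

The first term has mean square of order $\varepsilon$ and determines the constant. The second term contributes at lower order. So does the event that the ratio exceeds one by a fixed margin, which has probability $\varepsilon^{2-o(1)}$ or less for a Gaussian base. Quantities that may be exponentially large enter only through these lower-order terms, until at order $\alpha_*$ the moments of the ratio can cease to exist.

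## 4 Conclusions

At small loss, the worst-case KL divergence of flow matching is governed by the second derivatives of the fields. The Lipschitz constant decides which moments of the importance weights are guaranteed to exist. For bounded targets and denoisers it can be dropped from the assumptions.

Some limitations remain. We do not know $\kappa_d$ in closed form for $d\ge2$, and we have not optimized the powers in Theorem 2. All results concern the population loss and exact integration of the ODE.

## A Periodic fields

**Lemma 1.** *Part (c) of Theorem 1 holds.*

*Proof.* By Parseval's identity and Cauchy–Schwarz,
$$\langle(\operatorname{div}W)^2\rangle\le\sum_k|k|^2|\hat W_k|^2\le\Big(\sum_k|\hat W_k|^2\Big)^{1/2}\Big(\sum_k|k|^4|\hat W_k|^2\Big)^{1/2}=\langle|W|^2\rangle^{1/2}\langle|\nabla^2W|^2\rangle^{1/2}.$$
Hence $\kappa_d\le1$. Adding an unused coordinate shows that $\kappa_d\le\kappa_{d+1}$.

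Let $P$ be the Euler spline, that is, the odd $2$-periodic function equal to $x(1-x)/2$ on $[0,1]$. Then $|P''|=1$ almost everywhere, $\langle P'^2\rangle=1/12$ and $\langle P^2\rangle=1/120$. Mollifying $P$ gives $\kappa_1\ge\sqrt{120}/12=\sqrt{5/6}$.

The theorem of [11], with $r=2$, $k=1$ and $p=q=2$, states that the Euler spline maximizes $\|x'\|_2/(\|x\|_2\|x''\|_\infty)^{1/2}$ among nonconstant functions of the same period with bounded second derivative. Thus $\kappa_1=\sqrt{5/6}$. This is our only use of [11].

For the limit, set
$$S(\theta)=(\sin\theta_i)_{i\le d},\qquad N=|S|^2+d^{3/4},\qquad W=N^{-1/2}S .$$
We have $|\nabla S|\le\sqrt d$, $|\nabla^2S|=|S|\le N^{1/2}$, $|\nabla N|\le2N^{1/2}$ and $|\nabla^2N|\le2\sqrt d$. It follows that $|\nabla N^{-1/2}|\le N^{-1}$ and $|\nabla^2N^{-1/2}|\le(3+\sqrt d)N^{-3/2}$. Therefore
$$|W|\le1,\qquad|\nabla^2W|\le1+6d^{-1/4},\qquad\Big|\operatorname{div}W-N^{-1/2}\sum_i\cos\theta_i\Big|\le d^{-3/8}.$$
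Let $\theta$ be uniform on the period cell. Then $N/d\to1/2$ in probability, so by the central limit theorem $\operatorname{div}W$ converges in law to $\mathcal N(0,1)$. Fatou's lemma gives $\liminf_d\langle(\operatorname{div}W)^2\rangle\ge1$, and hence $\kappa_d\to1$. ∎

## B Limits of mass coverage

We use the following notation in the remaining appendices:
$$\rho_t=p_t/q_t,\qquad f=\ln\rho_1,\qquad T=\psi_1^{-1}\circ\phi_1,\qquad Z\sim p_0 .$$
By (1),
$$f(\phi_1(z))=\ln p_0(z)-\ln p_0(Tz)+\int_0^1\big[\operatorname{div}v_t(\psi_t(Tz))-\operatorname{div}u_t(\phi_t(z))\big]dt.\tag{4}$$
For $\alpha\ge1$, define the nonnegative convex function $k_\alpha$ by $k_\alpha(1)=k_\alpha'(1)=0$ and $k_\alpha''(\rho)=\rho^{\alpha-2}$. Writing $D_\alpha=D_\alpha(p_1\|q_1)$, we have
$$D_1=\mathbb E_{q_1}k_1(\rho_1),\qquad D_\alpha=\frac{\ln\big(1+\alpha(\alpha-1)\mathbb E_{q_1}k_\alpha(\rho_1)\big)}{\alpha-1}\quad(\alpha>1).\tag{5}$$

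We begin with three examples. The first gives the lower bound on the constant.

**Lemma 2.** *Under Assumption 2, $\liminf_{\varepsilon\to0}\mathcal W_\alpha(\varepsilon)/\varepsilon\ge\alpha\kappa_dL'$ for all $\alpha\ge1$.*

*Proof.* Let $W$ be periodic with $\sup|\nabla^2W|=1$, and set
$$u_t(\theta)=-v_t(\theta)=L'h^2W(\theta/h).$$
Assumption 1 holds for small $h$, and every trajectory moves by $O(h^2)$.

For an integrable function $p$ and a continuous periodic function $P$, Fejér's lemma gives $\int p(\theta)P(\theta/h)\,d\theta\to\langle P\rangle\int p$ as $h\to0$. Since $W(\phi_t(Z)/h)=W(Z/h)+O(h)$, we obtain
$$\operatorname{MSE}_p(u,v)=4L'^2h^4\big(\langle|W|^2\rangle+o(1)\big).$$
By (1), uniformly on any fixed ball $B$,
$$q_1=p_0\,(1+O(h)),\qquad f(\theta)=-2L'h\,(\operatorname{div}W)(\theta/h)+O(h^2).$$
Thus $k_\alpha(e^f)=f^2/2+O(h^3)$ on $B$. Integrating over $B$ and then enlarging $B$ gives
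$$\liminf_{h\to0}h^{-2}\,\mathbb E_{q_1}k_\alpha(\rho_1)\ge2L'^2\langle(\operatorname{div}W)^2\rangle .$$

Given $\delta\in(0,1)$, choose $h$ by $2L'h^2\langle|W|^2\rangle^{1/2}=(1-\delta)\varepsilon$. The loss is then at most $\varepsilon^2$ for small $\varepsilon$, and (5) yields
$$\liminf_{\varepsilon\to0}\frac{\mathcal W_\alpha(\varepsilon)}\varepsilon\ge(1-\delta)\,\alpha L'\,\frac{\langle(\operatorname{div}W)^2\rangle}{\langle|W|^2\rangle^{1/2}}.$$
Let $\delta\to0$ and take the supremum over $W$. ∎

The second example places the error far in the tail.

**Lemma 3.** *If $p_0=\mathcal N(0,I_d)$ and $\alpha>\alpha_*$, then $\mathcal W_\alpha(\varepsilon)=\infty$ for all $\varepsilon>0$.*

*Proof.* It suffices to treat $d=1$, since the other coordinates can be left fixed. Choose a smooth $\zeta$ that vanishes on $(-\infty,0]$, with $0\le\zeta''\le L'$ and $\zeta'=L$ for large arguments. Set $u_t(\theta)=-v_t(\theta)=\zeta(\theta-R)$. Assumption 1 holds.

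We have $|u(\phi_t(z))|\le e^L|u(z)|\le Le^L(z-R)_+$, so the loss tends to zero as $R\to\infty$. Fix $R$ such that it is at most $\varepsilon^2$.

Here $T=\phi_1\circ\phi_1$, so $Tz=e^{2L}z+c$ for all large $z$ and some constant $c$. By (4), $f(\phi_1(z))=\frac12(e^{4L}-1)z^2+O(z)$ as $z\to\infty$. Hence $\mathbb E_{p_1}e^{(\alpha-1)f}=\infty$ whenever $(\alpha-1)(e^{4L}-1)>1$, which is the condition $\alpha>\alpha_*$. ∎

The third example shows that a non-asymptotic bound needs some control of the growth of $v$.

**Lemma 4.** *For $p_0=\mathcal N(0,1)$ and fixed $\varepsilon,L'>0$, we have $\mathcal W_1(\varepsilon)\to\infty$ as $L\to\infty$.*

*Proof.* Let $\zeta_n\in C^2$ vanish on $(-\infty,0]$, with $0\le\zeta_n''\le L'$, $\zeta_n''=L'$ on $[1,n]$ and $\zeta_n''=0$ on $[n+1,\infty)$. Take $u=0$ and $v_t(\theta)=-\zeta_n(\theta-R)$. Assumption 1 holds with $L=(n+1)L'$. The loss is at most $\frac14L'^2\,\mathbb E(Z-R)_+^4$, which is below $\varepsilon^2$ for an $R$ independent of $n$.

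The map $T$ is the time-one flow of $-v$, and $\zeta_n(r)\ge\frac12L'(r-1)^2$ on $[1,n]$. By ODE comparison, $Tz\ge R+n$ for all $z\ge R+1+2/L'$. Gaussian integration by parts gives $\mathbb E[Z(TZ-Z)]=\mathbb E[T'(Z)-1]$. Since $q_1=(p_0\circ T)\,T'$, we get
$$D_1=\tfrac12\mathbb E(TZ-Z)^2+\mathbb E\big[T'(Z)-1-\ln T'(Z)\big]\ge\tfrac12\mathbb E(TZ-Z)^2 .$$
The right side diverges as $n\to\infty$. ∎

## C Estimates for the density ratio

This appendix does not use Assumptions 1 and 2. We only require that $u,v$ are $C^1$ in $\theta$ with flows defined globally in both time directions, and that $p_t(\theta)$ is positive and $C^1$ in $(t,\theta)$. Set
$$w=u-v,\qquad g=\operatorname{div}w,\qquad s_t=\nabla\ln p_t,\qquad Y=w\cdot s .$$
Write $\bar{\mathbb E}h=\int_0^1\mathbb E_{p_t}h_t\,dt$, and let $\omega_m(x)=\min(|x|^m,|x|)$ for $m\ge2$. Define
$$G^2=\bar{\mathbb E}\,\omega_2(g),\qquad\Gamma_m=\bar{\mathbb E}\,\omega_m(g),\qquad\eta^2=\bar{\mathbb E}\,\omega_2(Y).$$
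We assume $\operatorname{MSE}_p(u,v)\le\varepsilon^2$. Splitting according to whether $|s|\le S$ gives, for every $S>0$,
$$\eta^2\le S^2\varepsilon^2+\varepsilon\big(\bar{\mathbb E}\,|s|^2\mathbf 1_{|s|>S}\big)^{1/2}.\tag{6}$$

**Lemma 5.** *For $\alpha\ge1$, $m\ge2$ and $\delta>0$,*
$$D_\alpha\le\frac\alpha2e^{\alpha\delta}\big(G+2\sqrt{\Gamma_m}+3\eta\big)^2+\alpha\,\mathbb E_{p_1}\big[fe^{(\alpha-1)f}\mathbf 1_{f>\delta}\big],\tag{7}$$
$$p_1(f>\delta)\le C_{m,\delta}\,(\Gamma_m+\eta^2),\tag{8}$$
*where $C_{m,\delta}=e\,2^m(1-e^{-\delta/m})^{-m}$.*

*Proof.* We may assume that $\Gamma_m$ and $\eta$ are finite. Then $a=g+Y$ satisfies $\bar{\mathbb E}|a|<\infty$. The continuity equation for $p_t$ and formula (1) for $q_t$ give
$$\partial_t\big[\ln\rho_t(\psi_t(z))\big]=\big(-\operatorname{div}u_t-u_t\cdot s_t+v_t\cdot s_t+\operatorname{div}v_t\big)(\psi_t(z))=-a_t(\psi_t(z)).$$
Let $\Phi\in C^1$ have a bounded derivative and satisfy $\Phi(1)=0$. The chain rule and Fubini's theorem yield
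$$\mathbb E_{q_t}\Phi(\rho_t)=-\int_0^t\mathbb E_{p_\tau}\big[a_\tau\Phi'(\rho_\tau)\big]\,d\tau.\tag{9}$$

*Proof of (7).* Choose
$$\Phi(\rho)=\begin{cases}1-2\rho&\text{for }\rho\le1/4,\\2(\sqrt\rho-1)^2&\text{for }\rho\ge1/4.\end{cases}$$
Then $|\Phi'|\le2$ and $\rho\,\Phi'(\rho)^2\le2\Phi(\rho)$. Split $a=b+c$ with $b=g\mathbf 1_{|g|\le1}+Y\mathbf 1_{|Y|\le1}$, so that
$$\int_0^1\|b_t\|_{L^2(p_t)}\,dt\le G+\eta,\qquad\bar{\mathbb E}|c|\le\Gamma_m+\eta^2 .$$
By (9) and Cauchy–Schwarz, $y(t)=\mathbb E_{q_t}\Phi(\rho_t)$ satisfies
$$y(t)\le2\,\bar{\mathbb E}|c|+\int_0^t\|b_\tau\|_{L^2(p_\tau)}\sqrt{2y(\tau)}\,d\tau .$$
Let $U(t)$ be the right side plus an arbitrarily small positive constant. Then $(\sqrt{2U})'\le\|b_t\|_{L^2(p_t)}$. Integrating, we find
$$\sqrt{2y(1)}\le2(\bar{\mathbb E}|c|)^{1/2}+G+\eta\le G+2\sqrt{\Gamma_m}+3\eta.\tag{10}$$

It remains to compare $k_\alpha$ with $\Phi$.

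- On $[1/4,e^\delta]$ we have $k_\alpha''/\Phi''=\rho^{\alpha-1/2}\le e^{\alpha\delta}$. Both functions and their first derivatives vanish at $1$, so $k_\alpha\le e^{\alpha\delta}\Phi$ there.
- The same inequality holds on $[0,1/4]$, because $k_\alpha$ is convex, $\Phi$ is affine there, and $k_\alpha(0)=1/\alpha\le\Phi(0)$.
- For $\rho\ge1$ we have $k_\alpha'(\rho)\le\rho^{\alpha-1}\ln\rho$, and hence $k_\alpha(\rho)\le\rho^\alpha\ln\rho$.

By (5), $D_\alpha\le\alpha\,\mathbb E_{q_1}k_\alpha(\rho_1)$. Together with (10), this proves (7).

*Proof of (8).* Apply (9) to $\Psi(\rho)=(\rho^{1/m}-1)_+^m$. Its derivative $\Psi'(\rho)=(1-\rho^{-1/m})_+^{m-1}$ lies in $[0,1]$ and satisfies $\rho\,\Psi'^{\,m/(m-1)}=\Psi$. Using Young's inequality where $|a|\le1$, we have
$$|a|\Psi'\le\omega_m(a)+\Psi'^{\,m/(m-1)} .$$
Therefore
$$\mathbb E_{q_t}\Psi(\rho_t)\le\bar{\mathbb E}\,\omega_m(a)+\int_0^t\mathbb E_{q_\tau}\Psi(\rho_\tau)\,d\tau .$$
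Grönwall's lemma and $\omega_m(a)\le2^m(\omega_m(g)+\omega_2(Y))$ give
$$\mathbb E_{p_1}(1-e^{-f/m})_+^m=\mathbb E_{q_1}\Psi(\rho_1)\le e\,2^m(\Gamma_m+\eta^2).$$
Markov's inequality completes the proof. ∎

We next bound $G$ and $\Gamma_m$ by the loss. Put $\varepsilon_t^2=\mathbb E_{p_t}|w_t|^2$ and $\eta_t^2=\mathbb E_{p_t}\omega_2(Y_t)$, and consider a time at which both are finite. If $F$ is bounded and Lipschitz with $g_tF\ge0$, then
$$\mathbb E_{p_t}[g_tF]=-\mathbb E_{p_t}[w_t\cdot\nabla F]-\mathbb E_{p_t}[Y_tF].\tag{11}$$
To justify this, multiply $F$ by cutoffs $\chi(\theta/n)\uparrow1$ and integrate by parts. The left side converges monotonically. The right side converges because $w_t$ and $Y_t$ are $p_t$-integrable.

**Lemma 6.** *Let $\gamma\in(0,1]$, and suppose $|g_t(\theta)-g_t(\theta')|\le H|\theta-\theta'|^\gamma$ for all $t,\theta,\theta'$. Then, with $m=2+2/\gamma$,*
$$\Gamma_m\le72(2H)^{2/\gamma}\varepsilon^2+8\eta^2,\qquad G^2\le12(H\varepsilon^\gamma)^{2/(1+\gamma)}+4\eta^2 .$$

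*Proof.* We may assume $H>0$ and $\eta<\infty$. Fix $t$ as above and let $K=(2H)^{1/\gamma}$. With $g_\pm$ the positive and negative parts of $g=g_t$, form the Lipschitz envelopes (as in [12])
$$r_\pm(\theta)=\sup_y\big(g_\pm(y)^{1/\gamma}-K|\theta-y|\big)_+ .$$
If the bracket is positive at $y$, then $H|\theta-y|^\gamma<g_\pm(y)/2$, so $g_\pm(y)<2g_\pm(\theta)$. Hence $g_\pm\le r_\pm^\gamma\le2g_\pm$. The function $r=r_+-r_-$ is thus $K$-Lipschitz, has the sign of $g$, and satisfies $|g|\le|r|^\gamma\le2|g|$.

Let $F$ be Lipschitz with the sign of $g$ and $|F|\le\min(|r|^\gamma,1)$, and set $J=\mathbb E_{p_t}[gF]$. This is finite by (11). Since $F^2\le2gF$, splitting at $|Y|=1$ gives
$$\mathbb E_{p_t}|YF|\le\sqrt{2J}\,\eta_t+\eta_t^2\le J/2+2\eta_t^2 .$$
So (11) implies
$$J\le2\varepsilon_t\|\nabla F\|_{L^2(p_t)}+4\eta_t^2.\tag{12}$$

First take $F=\operatorname{sgn}(r)\,n^{\gamma+2}$ with $n=\min(|r|,1)$. Then $\omega_m(g)\le gF$ and $|\nabla F|^2\le9K^2n^{2\gamma+2}\le18K^2gF$. By (12), $J\le6K\varepsilon_t\sqrt{2J}+4\eta_t^2$, and therefore $J\le72K^2\varepsilon_t^2+8\eta_t^2$. Integrating over $t$ gives the first claim.

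Next take $F=\operatorname{sgn}(r)\min(\tau^{\gamma-1}|r|,|r|^\gamma,1)$ with $\tau>0$. Then $|\nabla F|\le K\tau^{\gamma-1}$. Distinguishing $|r|\le\tau$ from $|r|>\tau$ shows that $\omega_2(g)\le\tau^{2\gamma}+gF$. By (12),
$$\mathbb E_{p_t}\omega_2(g)\le\tau^{2\gamma}+2K\varepsilon_t\tau^{\gamma-1}+4\eta_t^2 .$$
Choose $\tau^{1+\gamma}=K\varepsilon_t$, or let $\tau\to0$ if $\varepsilon_t=0$. The first two terms then sum to $3(2H\varepsilon_t^\gamma)^{2/(1+\gamma)}$. Integrating over $t$ with Jensen's inequality gives the second claim. ∎

## D The exact worst case

We now impose Assumptions 1 and 2 and $\operatorname{MSE}_p(u,v)\le\varepsilon^2$. Constants $C$ may depend on $d,L,L',p_0$ and $\alpha$, but not on $u,v,t$ or $\varepsilon$. All $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in $u$ and $v$.

We first recall two estimates from [1, Appendix B]. The Jacobians of $\phi_t,\psi_t$ and of their inverses have operator norm at most $e^L$. Differentiating (1) in $z$ therefore gives
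$$|s_t(\phi_t(z))|\le e^L\big(C_1(1+|z|)+e^L\sqrt d\,L'\big)\le C(1+|z|).\tag{13}$$
Moreover, $\partial_t(\psi_t^{-1}\circ\phi_t)(z)=(\nabla\psi_t^{-1}\,w_t)(\phi_t(z))$. Thus $\Delta(z)=|Tz-z|$ satisfies
$$\mathbb E\,\Delta(Z)^2\le e^{2L}\varepsilon^2.\tag{14}$$

By (1), $p_t(\theta)$ is positive and $C^1$ in $(t,\theta)$, so Appendix C applies. We have $|g|\le2\sqrt d\,L$, and Lemma 6 holds with $\gamma=1$ and $H=2\sqrt d\,L'$. Taking $S=\varepsilon^{-1/4}$ in (6) and using (13) shows that $\eta^2=o(\varepsilon)$. By Lemma 6 and (8), for each fixed $\delta>0$,
$$\eta^2+\Gamma_4+p_1(f>\delta)=o(\varepsilon).\tag{15}$$
For a Gaussian base we can take $S=C\sqrt{\ln(1/\varepsilon)}$ instead. The right side of (15) then improves to $O(\varepsilon^2\ln(1/\varepsilon))$.

The next lemma transfers the periodic inequality (3) to the weight $p_t$ without losing in the constant.

**Lemma 7.** $\bar{\mathbb E}\,g^2\le(2\kappa_dL'+o(1))\,\varepsilon$.

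*Proof.* Fix $\delta\in(0,1/2)$. We show that
$$\mathbb E_{p_t}g_t^2\le(2\kappa_dL'+C\delta)\,\varepsilon_t+C_\delta\,\varepsilon_t^2\tag{16}$$
for all $t$, with $C$ independent of $\delta$. The lemma follows by integrating over $t$, letting $\varepsilon\to0$, and then letting $\delta\to0$. Since $g$ is bounded, it suffices to prove (16) for $\varepsilon_t$ below a threshold that depends on $\delta$ but not on $u,v,t$.

Fix $t$ and let $B_R$ be the ball of radius $R$ centered at $\phi_t(0)$. Note that
$$e^{-L}|z|\le|\phi_t(z)-\phi_t(0)|\le e^L|z| .$$

*Outside a ball.* Let $\chi_R$ be $1$-Lipschitz with values in $[0,1]$, equal to $0$ on $B_{R-1}$ and to $1$ outside $B_R$. Apply (11) with $F=\chi_Rg$. By Cauchy–Schwarz and (13),
$$\int_{B_R^c}g^2p_t\le C\int_{B_{R-1}^c}|w|(1+|s_t|)\,p_t\le C\varepsilon_t\Big(\mathbb E\big[(1+|Z|)^2\mathbf 1_{|Z|\ge e^{-L}(R-1)}\big]\Big)^{1/2}.$$
Fix $R=R(\delta)$ so that this is at most $\delta\varepsilon_t$.

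*Inside the ball.* By (1) and (13), $p_t$ is bounded below and $|s_t|$ is bounded above on $B_{R+2}$, uniformly in $u,v,t$. Let $Q_y$ be the cube of side $\ell$ centered at $y$. Choose $\ell=\ell(\delta)\le d^{-1/2}$ so that $p_t$ varies by a factor of at most $1+\delta$ on $Q_y$ for every $y\in B_{R+1}$. Write $\langle\cdot\rangle_y$ for the average over $Q_y$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in the interior of $Q_0$, such that $\langle\chi^2\rangle_0\ge1-\delta$. Set $\chi^y=\chi(\cdot-y)$.

The unweighted $L^2(B_{R+2})$ norm of $w$ is at most $C_\delta\varepsilon_t$, while $|\nabla w|\le2L$ and $|\nabla^2w|\le2L'$. By the Arzelà–Ascoli theorem, $\sup_{B_{R+2}}(|w|+|\nabla w|)\to0$ as $\varepsilon_t\to0$, uniformly over all such fields. Hence, for small $\varepsilon_t$,
$$|\nabla^2(\chi^yw)|\le2L'+\delta\qquad\text{for all }y\in B_{R+1}.$$
Extend $\chi^yw$ periodically from $Q_y$ and apply (3). Since $\chi^yg=\operatorname{div}(\chi^yw)-w\cdot\nabla\chi^y$, we obtain
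$$\langle(\chi^yg)^2\rangle_y\le(1+\delta)\,\kappa_d\,(2L'+\delta)\,\langle|w|^2\rangle_y^{1/2}+C_\delta\langle|w|^2\rangle_y .$$

Multiply by $p_t(y)$ and integrate over $y\in B_{R+1}$. By Fubini's theorem and the choice of $\ell$, the left side is at least $\frac{1-\delta}{1+\delta}\int_{B_R}g^2p_t$. For the right side, the same argument and Cauchy–Schwarz give
$$\int_{B_{R+1}}\langle|w|^2\rangle_y\,p_t(y)\,dy\le(1+\delta)\varepsilon_t^2,\qquad\int_{B_{R+1}}\langle|w|^2\rangle_y^{1/2}\,p_t(y)\,dy\le(1+\delta)^{1/2}\varepsilon_t .$$
Adding the outer contribution proves (16). ∎

**Proof of Theorem 1.** By Lemmas 1–3, only the upper bounds remain. Insert (15) and Lemma 7 into (7) with $m=4$, using $G^2\le\bar{\mathbb E}g^2$. For each fixed $\delta>0$ this gives
$$D_\alpha\le\alpha e^{\alpha\delta}(\kappa_dL'+o(1))\,\varepsilon+\alpha I,\qquad I=\mathbb E_{p_1}\big[fe^{(\alpha-1)f}\mathbf 1_{f>\delta}\big].$$
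It suffices to show $I=o(\varepsilon)$, since we can then let $\delta\to0$. Write $\tilde f=f\circ\phi_1$ and $A=\{\tilde f(Z)>\delta\}$, so that $\mathbb P(A)=p_1(f>\delta)$. By (4),
$$\tilde f(z)\le\ln p_0(z)-\ln p_0(Tz)+2\sqrt d\,L.\tag{17}$$

*Part (a).* Assumption 2 and (17) give $\tilde f(z)\le C_1(1+|z|+\Delta(z))\Delta(z)+C$. By Cauchy–Schwarz and (14),
$$I\le C\varepsilon\,\big(\mathbb E[(1+|Z|)^2\mathbf 1_A]\big)^{1/2}+C\varepsilon^2+C\,\mathbb P(A).$$
We have $\mathbb P(A)=o(\varepsilon)$ by (15), and $(1+|Z|)^2$ is a fixed integrable random variable. Hence $I=o(\varepsilon)$.

*Part (b).* Let $\beta=\alpha-1$ and $\Lambda=e^{2L}$. The map $T$ is $\Lambda$-Lipschitz, and $\alpha\le\alpha_*$ is equivalent to $\beta\Lambda^2\le\alpha$. Set $R=\sqrt{3\ln(1/\varepsilon)}$.

We claim that $\Delta\le1$ on $\{|z|\le R\}$ for small $\varepsilon$. Otherwise, since $\Delta$ is $(\Lambda+1)$-Lipschitz, it exceeds $1/2$ on a ball of radius $1/(2\Lambda+2)$ contained in $\{|z|\le R+1\}$. That ball has Gaussian measure at least $C^{-1}e^{-(R+1)^2/2}=\varepsilon^{3/2+o(1)}$, which contradicts (14).

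For $|z|\le R$, (17) now gives $\tilde f(z)\le R+C$. By the Gaussian version of (15), this region contributes at most
$$(R+C)\,e^{\beta(R+C)}\,\mathbb P(A)\le\varepsilon^{2-o(1)}$$
to $I$.

For $|z|=R+r$ with $r>0$, comparison with the point $Rz/|z|$ gives $|Tz|\le R+1+\Lambda r$. By (17), $\tilde f(z)\le C(R+r)^2$ and
$$\begin{aligned}\beta\tilde f(z)-\tfrac12|z|^2&\le C+\tfrac12\beta(R+1+\Lambda r)^2-\tfrac12\alpha(R+r)^2\\&\le C-\tfrac12R^2+\beta R+r\big(\beta\Lambda(R+1)-\alpha R\big)+\tfrac12r^2(\beta\Lambda^2-\alpha).\end{aligned}$$
The last term is nonpositive. Since $\beta\Lambda\le\alpha/\Lambda<\alpha$, the coefficient of $r$ is at most $-1$ for large $R$. This remains true at $\alpha=\alpha_*$. In polar coordinates, the region $|z|>R$ therefore contributes at most
$$Ce^{-R^2/2+\beta R}\int_0^\infty(R+r)^{d+1}e^{-r}\,dr\le\varepsilon^{3/2-o(1)} .$$
Both contributions are $o(\varepsilon)$. ∎

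## E Bounded targets

The following is the full version of Theorem 2, which is the case $\gamma=1$.

**Theorem 3.** *Let $R\ge1$ and $\gamma\in(0,1]$. Let $u,v$ be given by (2), for a target with $|\theta_*|\le R$. Suppose that $\hat\mu_t$ is $C^1$, that $|\hat\mu_t|\le R$, and that $\operatorname{div}\hat\mu_t$ is $\gamma$-Hölder with constant $H_0$ for all $t$. Let $H$ be the supremum over $t$ of the $\gamma$-Hölder constant of $\operatorname{div}(u_t-v_t)$. Then $H\le H_0/\sigma+2R^3/\sigma^5$.*

*Suppose further that $\operatorname{MSE}_p(u,v)\le\varepsilon^2$ with $\varepsilon\in(0,1)$, and set*
$$\lambda=\sqrt d+2\sqrt{\ln(1/\varepsilon)},\qquad M=\frac{dR+H_0+2R\lambda}\sigma+\frac{2R^2}{\sigma^2}.$$
*Then, with $C_\gamma$ depending only on $\gamma$,*
$$\mathrm{D_{KL}}(p_1\|q_1)\le20\,(H\varepsilon^\gamma)^{2/(1+\gamma)}+C_\gamma M\Big(H^{2/\gamma}+\frac{\lambda^2}{\sigma^2}\Big)\varepsilon^2.\tag{18}$$
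*For every $\alpha>1$ there is a constant $C=C(\alpha,\gamma,d,R,\sigma,H_0)$ such that*
$$D_\alpha(p_1\|q_1)\le20\alpha\,(H\varepsilon^\gamma)^{2/(1+\gamma)}+C\varepsilon^{3/2}.\tag{19}$$

*Remark.* The target need not have a density, and $\nabla\hat\mu$ may be unbounded. Polynomial dependence on the parameters is claimed for (18) only.

*Proof.* Both fields are $C^1$ in $\theta$ with linear growth, and $p_t$ is smooth and positive. Thus Appendix C applies. We bound $H$, $\eta$ and $f$ in turn.

*The Hölder constant.* The law of $\theta_*$ given $\theta_t=\theta$ is an exponential family with natural parameter $t\theta/\sigma_t^2$. Therefore
$$\operatorname{div}\mu_t=\frac t{\sigma_t^2}\mathbb E\big[|\theta_*-\mu_t|^2\mid\theta_t\big],\qquad\nabla\operatorname{div}\mu_t=\frac{t^2}{\sigma_t^4}\mathbb E\big[|\theta_*-\mu_t|^2(\theta_*-\mu_t)\mid\theta_t\big].$$
The first expression lies in $[0,R^2/\sigma^2]$, and the second has norm at most $2R^3/\sigma^4$. So $\operatorname{div}\mu_t$ is $\gamma$-Hölder with constant $2R^3/\sigma^4$. The bound on $H$ follows from $g_t=\operatorname{div}(\mu_t-\hat\mu_t)/\sigma_t$.

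*The score term.* Gaussian concentration gives
$$\mathbb P(|\xi|>\lambda+x)\le\varepsilon^2e^{-x^2/2}\qquad(x\ge0).\tag{20}$$
We have $s_t(\theta_t)=-\mathbb E[\xi\mid\theta_t]/\sigma_t$. With $S=2\lambda/\sigma$, Jensen's inequality and (20) yield
$$\mathbb E_{p_t}|s_t|^2\mathbf 1_{|s_t|>S}\le4\,\mathbb E_{p_t}\big(|s_t|-\lambda/\sigma\big)_+^2\le\frac4{\sigma^2}\,\mathbb E(|\xi|-\lambda)_+^2\le\frac{8\varepsilon^2}{\sigma^2}.$$
By (6), $\eta^2\le7\lambda^2\varepsilon^2/\sigma^2$.

*An envelope for $f$.* Along a learned trajectory, $\partial_t(\psi_t(z)/\sigma_t)=\hat\mu_t(\psi_t(z))/\sigma_t^2$. Since $\int_0^1\sigma_t^{-2}dt=1/\sigma$, it follows that
$$|\psi_1^{-1}(\theta)|\le(|\theta|+R)/\sigma .$$
By the divergence theorem, the average of $\operatorname{div}\hat\mu_t$ over any unit ball is at most $dR$. Hölder continuity then gives $\operatorname{div}\hat\mu_t\le dR+H_0$ everywhere. Using (1) for $q_1$ and $\int_0^1(1-\sigma)\sigma_t^{-1}dt=\ln(1/\sigma)$, we obtain
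$$q_1(\theta)\ge(2\pi\sigma^2)^{-d/2}\exp\Big(-\frac{(|\theta|+R)^2}{2\sigma^2}-\frac{dR+H_0}\sigma\Big).$$
As $p_1$ is a mixture of Gaussians with centers of norm at most $R$,
$$p_1(\theta)\le(2\pi\sigma^2)^{-d/2}\exp\Big(-\frac{(|\theta|-R)_+^2}{2\sigma^2}\Big).$$
Hence $f(\theta)\le(dR+H_0)/\sigma+2R\max(|\theta|,R)/\sigma^2$. At the point $\theta_*+\sigma\xi$, whose law is $p_1$, this gives
$$f\le\frac{dR+H_0+2R|\xi|}\sigma+\frac{2R^2}{\sigma^2}=M+\frac{2R}\sigma(|\xi|-\lambda).\tag{21}$$
By (20) and $M\ge2R/\sigma$, we conclude that $\mathbb E_{p_1}(f-M)_+\le2M\varepsilon^2$.

*Conclusion.* Take $m=2+2/\gamma$ and $\delta=1/(2\alpha)$, and set $E=(H^{2/\gamma}+\lambda^2/\sigma^2)\varepsilon^2$. Lemma 6 and (8) show that $\Gamma_m$, $\eta^2$ and $p_1(f>\delta)$ are all at most $C_{\alpha,\gamma}E$. We also have
$$\tfrac12\big(G+2\sqrt{\Gamma_m}+3\eta\big)^2\le G^2+8\Gamma_m+18\eta^2 .$$
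Since $12\sqrt e<20$, inequality (7) and Lemma 6 give
$$D_\alpha\le20\alpha\,(H\varepsilon^\gamma)^{2/(1+\gamma)}+C_{\alpha,\gamma}E+\alpha\,\mathbb E_{p_1}\big[fe^{(\alpha-1)f}\mathbf 1_{f>\delta}\big].$$

For $\alpha=1$, the last expectation is at most $M\,p_1(f>\delta)+2M\varepsilon^2\le C_\gamma ME$. This proves (18).

For $\alpha>1$, (21) bounds the fifth moment of $f_+e^{(\alpha-1)f}$ under $p_1$ by a constant that depends only on $\alpha,d,R,\sigma$ and $H_0$. By Hölder's inequality, the last expectation is at most $C\,p_1(f>\delta)^{4/5}\le CE^{4/5}$. Both $E$ and $E^{4/5}$ are at most $C\varepsilon^{3/2}$, which proves (19). ∎
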